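# When Does Cone Embedding Identify a Hierarchy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone embedding places a graph in a metric cone and reads its hierarchy from the heights of the vertices. The existing guarantee for these heights assumes that the base points and all pairwise distances are known. We remove both assumptions. For generic embeddings whose edges avoid the apex, the edge lengths determine the height of a vertex if and only if the vertex lies on a circuit of an explicit matroid. Otherwise the same lengths can put the vertex at either the top or the bottom of the hierarchy. This holds in every base dimension $d\ge2$, for every cone parameter over Euclidean space, and for almost every parameter over a large class of other bases. We deduce 1) a characterization of the graphs that are globally rigid in a cone over Euclidean space, and 2) that maximizing the usual softmax objective recovers the heights from one unweighted random graph, at a near-optimal rate, whenever the average degree diverges.

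---

Graph embedding is widely used to extract hierarchies from undirected data. Poincaré embedding (Nickel and Kiela, 2017) ranks vertices by their distance from the origin, although an isometry can move any vertex to the origin without affecting the loss. Takehara and Kobayashi (2021) introduced cone embedding to remove this ambiguity. Each vertex receives a base point in a space $Z$ and a height, and vertices near the apex rank highest. They proved that the heights of four or more points in general position are determined by the base points and the cone distances.

Two problems remain before the heights can be regarded as a property of the data.

The first is that the base points are themselves learned, and a change of base points may compensate for a change of heights. Freezing the base hides this difficulty. A Euclidean ball is a cone over a sphere, so the theorem above applies to it, and yet translations change its heights.

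The second is that we do not observe all distances. A training loss may involve only a few pairs of vertices, and the data usually consist of one unweighted graph.

In this paper we address both problems. Theorem 1 determines exactly which heights are identified by a given set of distances when the base is unknown. The identification is global: competing embeddings may be distant or degenerate. Theorem 2 characterizes uniqueness of the whole embedding. It shows that if a set of distances determines a Poincaré embedding up to isometry, then any $d+1$ further distances determine a cone embedding of the same dimension, including its hierarchy. Theorem 3 recovers the hierarchy from a single random graph.

Section 1 reviews earlier work. Section 2 introduces the model and the main theorem, Section 3 gives the two applications, and Section 4 discusses open questions. All proofs are in the appendices.

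## 1 Related Work

### 1.1 Models with a Fixed Base

The theorem of Takehara and Kobayashi (2021) concerns a system of quadratic equations in the heights alone. Cruickshank et al. (2022) characterize global rigidity for the related problem of points on known Euclidean lines in general position. Our Lemma 7 is an elementary result of the same type. The main new step converts it into a statement about an unknown base.

### 1.2 Rigidity Theory

In Euclidean space, Hendrickson (1992) proved that connectivity and redundant rigidity are necessary for generic global rigidity. They are sufficient in the plane (Jackson and Jordán, 2005), but not in dimension three. Connelly (2005) and Gortler, Healy and Thurston (2010) characterize global rigidity by the rank of a stress matrix. We use Connelly's observation that a framework equivalent to a generic one has the same stresses.

Jackson, McCourt and Nixon (2014) study conical surfaces in $\mathbb R^3$ with chordal distances, which is a different problem. For geodesic distances on general manifolds, Adrian-Himmelmann (2026) develops criteria for local rigidity. We know of no earlier characterization of global identifiability in metric cones with an unknown base.

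### 1.3 Latent Space Models

We use the logistic model of Hoff, Raftery and Handcock (2002). Shalizi and Asta (2017) prove consistency up to isometry in sufficiently symmetric spaces, and Li, Xu and Zhu (2023) treat hyperbolic space with unknown curvature. In those spaces, distances determine finite configurations up to isometry. This property fails in cones. It also fails in the three-dimensional geometries of Papamichalis and Ruane (2026), who obtain local identifiability from all pairwise distances, given a configuration of full rank.

### 1.4 Metric Graphs

After the substitution $t\mapsto1/t$, our stress matrix becomes the vertex matrix of an eigenvalue problem on a metric graph. Friedlander (2005) proved generic simplicity of the eigenvalues of metric graphs by varying the edge lengths, and we use the same kind of variation. His theorem does not apply here, because our weights have both signs and depend on the lengths.

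## 2 Methods

### 2.1 Graph Embedding in a Metric Cone

For $\beta>0$, the metric cone over $Z$ is $Z\times[0,1]$ with $Z\times\{0\}$ collapsed to a point, and with distance

$$\tilde d\big((z,t),(z',t')\big)=\beta\sqrt{t^2+t'^2-2tt'\cos\big(\pi\min(d_Z(z,z')/\beta,1)\big)}.\tag{1}$$

We call $Z$ an *analytic base* if it is a connected real-analytic Riemannian manifold of dimension $d\ge2$ and $d_Z^2$ is analytic on $Z\times Z$. Examples are Euclidean and hyperbolic spaces, spaces of positive definite matrices, open hemispheres, and products of these.

Let $G=(V,E)$ be the finite simple graph of pairs whose distances are measured. A *base model* is a connected real-analytic manifold $\Theta$ together with functions $\delta_e:\Theta\to[0,\infty)$, $e\in E$, such that

- each $\delta_e^2$ is analytic, and
- for almost every $z\in\Theta$, the numbers $\delta_e(z)$ are linearly independent over $\mathbb Q$.

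The main example is the *free model* over an analytic base, where $\Theta=Z^V$ and $\delta_{ij}(z)=d_Z(z_i,z_j)$. The definition also allows shared parameters, or a frozen base, for which $\Theta$ is a point.

An *embedding* is a pair $p=(z,t)\in\Theta\times[0,1]^V$. Its vector of edge lengths $\tilde d(p)\in\mathbb R^E$ is given by (1), with base distances $\delta_e(z)$. Two embeddings are *equivalent* if these vectors agree. An edge is *short* if $\delta_e(z)<\beta$. For positive heights, this means that its geodesic avoids the apex. An edge set or an embedding is short if all its edges are.

### 2.2 Anchored Vertices

For $A\subseteq E$, let $V(A)$ be its set of endpoints, and let $r(A)$ be the maximum rank of the differential of $(\delta_e^2)_{e\in A}$. In the free model over $\mathbb R^d$, this is the usual generic rigidity rank. A *circuit* is an inclusion-minimal set $C\subseteq E$ satisfying

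$$|C|>r(C)+|V(C)|.\tag{2}$$

A vertex is *anchored* if it is an endpoint of an edge in some circuit.

By the matroid union theorem (Oxley, 2011, Chapter 11), these are the circuits of the union of two matroids. One has rank function $r$. The other is the bicircular matroid, whose independent sets have at most one cycle in each component.

### 2.3 Identifiability of the Heights

**Theorem 1.** *Fix $G$ and a base model. The following statements hold for almost every $\beta>0$. In the free model over $\mathbb R^d$, $d\ge2$, they hold for every $\beta>0$.*

*(a) For almost every embedding $p=(z,t)$, if $v$ lies on a circuit that is short in $p$, then every embedding equivalent to $p$ has height $t_v$ at $v$.*

*(b) For $p$ and $v$ as in (a), and every compact $\Theta_0\subseteq\Theta$, there is $\Lambda<\infty$ such that*

$$|t'_v-t_v|\le\Lambda\,\|\tilde d(q)-\tilde d(p)+b\mathbf 1\|\tag{3}$$

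*for all $q=(z',t')\in\Theta_0\times[0,1]^V$ and all $|b|\le1/\Lambda$.*

*(c) Suppose that $v$ is not anchored, and that some $z$ has $\delta_e(z)<\beta/3$ for all $e$. Then there is a nonempty open set of short embeddings in which $v$ has strictly the smallest height, each equivalent to a short embedding in which $v$ has strictly the largest height.*

The condition on $z$ in (c) is automatic in the free model. There, **the height of $v$ is identifiable for almost every short embedding if and only if $v$ is anchored.** In particular, any graph with more than $(d+1)|V|$ edges has identifiable heights at some vertices, even if it is far from rigid.

Exceptional values of $\beta$ do occur. Over an open unit hemisphere, $\beta=\pi$ gives a Euclidean half-ball, in which small translations change the heights.

For a frozen base, $r=0$. Then $K_4$ contains circuits and $K_3$ does not, in agreement with the four-point threshold of Takehara and Kobayashi. For a free Euclidean base, the vertices of $K_n$ are anchored exactly when $n>d$ and $\binom{n-d}{2}>n$. Over the plane this requires seven points.

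The proof of (a) has three steps. A circuit carries a stress, which every equivalent embedding shares. The stress imposes linear equations on the *squared* heights, and Bézout's theorem shows that these equations leave only an additive constant on each component. A dimension count then excludes the constants.

## 3 Applications

### 3.1 Uniqueness of the Whole Embedding

Consider the free model over $\mathbb R^d$, with any $\beta$, and let $n=|V|$. We call $G$ *globally rigid in the cone* if, for almost every short embedding, every equivalent embedding is obtained by applying an isometry of $\mathbb R^d$ to the base points.

**Theorem 2.**

*(a) $G$ is globally rigid in the cone if and only if every vertex is anchored and $G$ is generically globally rigid in $\mathbb R^d$.*

*(b) For $d=2$, this holds if and only if $G$ is 3-connected and, for every edge $e$, the graph $G-e$ contains two edge-disjoint spanning subgraphs, one minimally rigid in the plane and the other having exactly one cycle in each component.*

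*(c) Let $n\ge d+3$, and let $G$ be generically globally rigid in hyperbolic space of dimension $d+1$. Then $G$ is globally rigid in the cone if and only if $|E|>(d+1)n-\binom{d+1}2$.*

*(d) Add the edges of $K_n$ in uniformly random order. With probability tending to one, the graph becomes globally rigid in the cone exactly when its minimum degree reaches $d+2$. Before that time some vertex is not anchored.*

Part (b) gives a purely combinatorial criterion in a three-dimensional curved space. In (c), Hendrickson's theorem already gives $|E|\ge(d+1)n-\binom{d+1}2-d$. Hence any $d+1$ additional edges suffice.

### 3.2 Recovery from One Unweighted Graph

Let $Z$ be an analytic base. Choose $\beta$ so that Theorem 1 holds for the free model on $K_{2d+4}$; for $Z=\mathbb R^d$, every $\beta$ is allowed. Let $Z_0\subseteq Z$ be compact, and put $X_0=Z_0\times[0,1]$.

Draw $x_i=(z_i,t_i)$, $i=1,\dots,n$, independently from an absolutely continuous distribution $\mu$ on $X_0$. Given these points, join each pair independently with probability $P_{ij}$, where

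$$\frac{P_{ij}}{1-P_{ij}}=\rho\,e^{-\tilde d(x_i,x_j)},\qquad 0<\rho=\rho_n\le1.$$

Only the resulting graph is observed. The objective of cone embedding is

$$L(y)=\sum_i\sum_{j\sim i}\log\frac{\exp(-\tilde d(y_i,y_j))}{\sum_{k\not\sim i}\exp(-\tilde d(y_i,y_k))},$$

where the denominator includes $k=i$. It involves neither $\rho$ nor $\mu$.

**Theorem 3.** *Suppose $n\rho\to\infty$. For every $\eta>0$ there is a constant $M$ such that the following holds with probability tending to one. There is a set $I$ of at least $(1-\eta)n$ vertices such that the heights $\hat t$ of every maximizer of $L$ over $X_0^n$ satisfy*

$$\frac1n\sum_{i\in I}(\hat t_i-t_i)^2\le M\,\frac{\log(n\rho)}{n\rho}.$$

Since the heights have an atomless law, the proportion of wrongly ordered pairs tends to zero in probability.

The rate is optimal up to the logarithm, in the following sense. Changing one height by $h$ changes the law of the graph by $O(n\rho h^2)$ in Kullback–Leibler divergence. Differences $o((n\rho)^{-1/2})$ are therefore undetectable even if all other coordinates are revealed.

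## 4 Discussion and Future Works

The heights of a cone embedding have a meaning that does not depend on a pretrained base: 1) redundancy decides exactly which heights are determined, 2) this requires at most $d+1$ more distances than uniqueness of a Poincaré embedding, and 3) the usual objective estimates the heights consistently. Theorem 1(a) and (c) also hold in hyperbolic cones (Remark 10).

Several questions remain. We have not classified the information carried by edges through the apex. The constants $\Lambda$ and $M$ are not explicit. Finally, Theorem 3 assumes the correct base space and concerns global maximizers, so it says nothing about convergence of stochastic gradient descent.

## Appendix A. Derivation of the Rank of the Jacobian

For $e=ij$, write

$$\theta_e=\pi\delta_e/\beta,\quad c_e=\cos\theta_e,\quad s_e=\sin\theta_e,\quad \tau_i=1/t_i,\quad a_e=\tfrac12(t_i^2+t_j^2)-t_it_jc_e.$$

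For $T\subseteq E$, define $a^T$ by replacing $c_e$ with $-1$ for $e\in T$. If $T$ is the set of edges that are not short, then $a^T_e=\tilde d_e^{\,2}/(2\beta^2)$.

Since $c_e$ is an entire function of $\delta_e^2$, each $a^T$ is analytic on $\Theta\times\mathbb R^V$. At every point,

$$\operatorname{rank}D(a^T_e)_{e\in A}\le r(A)+|V(A)|,\tag{4}$$

and the columns belonging to $\Theta$ have rank at most $r(A)$.

Fix a countable atlas of $\Theta$, using the standard chart for the free Euclidean model. Let $D_e$ be the gradient of $\delta_e$ in the first chart containing $z$, and let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of all the $D_e$. We call $z$ *generic* if

- all $\delta_e(z)$ are positive,
- $(D_e)_{e\in A}$ has rank $r(A)$ for every $A$, and
- the $c_e$ are algebraically independent over $\mathbb K$.

We call $(z,t)$ generic if, in addition, the $\tau_i$ are algebraically independent over $\mathbb K(c)$.

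**Lemma 4.** *The free model is a base model. In any base model, for almost every $\beta$, almost every embedding is generic. In the free Euclidean model this holds for every $\beta$.*

**Proof.** Configurations of distinct points form a connected open subset of $Z^V$ of full measure, because $d\ge2$. A nontrivial rational combination of the $\delta_e$ is analytic there. If it vanished identically, it would vanish on all of $Z^V$. But at a configuration whose only coincidence is $z_i=z_j$, the term $\delta_{ij}$ is the only one that is not differentiable, so each coefficient would be zero. The combination is therefore nonzero almost everywhere, which proves the first assertion.

The first two genericity conditions hold almost everywhere by analyticity. Fix $z$ with rationally independent $\delta_e(z)$. A nonzero polynomial over $\mathbb K$, evaluated at $(e^{\mathrm i\lambda\delta_e})_e$, is an exponential sum in $\lambda$ with distinct frequencies. It has countably many zeros. As $\mathbb K$ is countable, the numbers $e^{\mathrm i\theta_e}$, and hence the $c_e$, are algebraically independent over $\mathbb K$ for all but countably many $\beta$. Almost every $\tau$ is algebraically independent over $\mathbb K(c)$. All these conditions are Borel, so Fubini's theorem gives the second assertion.

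In the Euclidean case, scaling $z$ and $\beta$ by the same factor preserves $D_e$ and $\theta_e$. The conclusion for one $\beta$ thus implies it for all. $\square$

From now on, $\beta$ is as in Lemma 4. After rescaling the base columns by a constant, the gradient of $a_e$ is $t_it_jJ_e$, where

$$J_e=s_eD_e+(\tau_j-c_e\tau_i)\,dt_i+(\tau_i-c_e\tau_j)\,dt_j.\tag{5}$$

**Lemma 5.** *Let $z$ be generic. In each of the following cases, the rows $(J_e)_{e\in A}$ are independent if and only if $A$ contains no circuit.*

*(i) $(z,t)$ is generic.*

*(ii) For one vertex $v$, we have $\tau_j=\nu c_{vj}$ at all its neighbours $j$, while $\nu$ and the remaining $\tau_k$ are algebraically independent over $\mathbb K(c)$.*

**Proof.** Circuits are dependent by (4). Suppose $A$ contains none, and put $W_e=\operatorname{span}(D_e,dt_i,dt_j)$. For every $A'\subseteq A$,

$$\dim\sum_{e\in A'}W_e=r(A')+|V(A')|\ge|A'|.$$

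Rado's theorem (Oxley, 2011, Chapter 11) says that, under this condition, any spanning subsets of the $W_e$ have linearly independent representatives.

Treat the angles as free variables, keeping the $D_e$ fixed. In case (i), the curve traced by $J_e$ spans $W_e$, because $1,\cos,\sin$ are linearly independent and $\tau_i^2\ne\tau_j^2$. Some choice of angles therefore makes the rows independent.

In case (ii), let $\tau_j=\nu c_{vj}$ vary with the angles. For $e=vj$,

$$J_e=s_eD_e+(\nu-\tau_v)c_e\,dt_v+(\tau_v-\nu c_e^2)\,dt_j,$$

and this curve again spans $W_e$. Apply Rado's theorem to these curves for the edges at $v$, and to the whole spaces $W_e$ for the other edges. Perturb the angles at $v$ so that all $\tau_i^2$ are distinct. The curves of the other edges then span their $W_e$. By multilinearity, their representatives can be moved onto these curves one at a time, preserving independence.

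In both cases, some maximal minor is a nonzero trigonometric polynomial in the angles. The actual numbers $e^{\mathrm i\theta_e}$ are algebraically independent over its coefficient field, so the minor does not vanish at the actual angles. $\square$

**Lemma 6.** *A circuit $C$ has $|C|=r(C)+|V(C)|+1$ and minimum degree at least two. Each of its components has more edges than vertices.*

**Proof.** For $e\in C$, minimality gives

$$|C|-1\le r(C-e)+|V(C-e)|\le r(C)+|V(C)|\le|C|-1.$$

Equality throughout proves the first two claims. Deleting a component with no more edges than vertices would preserve (2), which is impossible. $\square$

## Appendix B. The Stress Matrix of a Circuit

Fix a generic embedding and a circuit $C$, and put $n=|V(C)|$ and $r=r(C)$. By Lemma 5 there is a relation $\sum_{e\in C}h_eJ_e=0$, unique up to scale, with every $h_e\ne0$. We take its coefficients in the field $\mathbb F$ generated over $\mathbb K$ by the $\tau_i,c_e,s_e$ of $C$. Define a symmetric matrix $H$ and quadratic forms $Q_e$ by

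$$(Hf)_i=\sum_{j:\,ij\in C}h_{ij}(f_j-c_{ij}f_i),\qquad Q_{ij}(f)=f_i^2+f_j^2-2c_{ij}f_if_j.$$

With $\sigma_e=h_es_e$, the relation says

$$\sum_e\sigma_eD_e=0,\qquad H\tau=0.\tag{6}$$

The forms $Q_e$ are those of the problem with a fixed base. We will apply them to the inverse heights.

**Lemma 7.** *Let $\Gamma$ be a component of $C$, and let $f\in\mathbb C^{V(\Gamma)}$. In each statement, the hypothesis is imposed for all $e\in\Gamma$.*

*(i) If $Q_e(f)=Q_e(\tau)$, then $f=\pm\tau$ on $\Gamma$.*

*(ii) If $Q_e(f)=0$, then $f=0$.*

*(iii) If $DQ_e(\tau)f=0$, then $f=0$.*

**Proof.** (i) Call $ij$ *tight* if $f_if_j=\tau_i\tau_j$. On a tight edge we also have $f_i^2+f_j^2=\tau_i^2+\tau_j^2$, so

$$(f_i,f_j)\in\{\pm(\tau_i,\tau_j),\ \pm(\tau_j,\tau_i)\}.$$

Let $U$ be the set of vertices on no tight edge. Then $\mathbb Q(\tau,f)$ has transcendence degree at most $|U|$ over $\mathbb Q(\tau)$. It contains $c_e$ for every edge that is not tight, so there are at most $|U|$ such edges.

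If $U$ were nonempty, more than $|U|$ edges would meet it. For $U=V(\Gamma)$ this is Lemma 6. Otherwise it follows from the minimum degree and the existence of an edge leaving $U$. None of these edges is tight, a contradiction. Hence $U$ is empty and all edges are tight.

Each vertex has two distinct neighbours, and the $\tau_i^2$ are distinct. Thus $f_i=\pm\tau_i$, with the same sign at both ends of each edge.

(ii), (iii) In both cases, a zero coordinate of $f$ forces the neighbouring coordinates to vanish. Suppose no coordinate is zero. Then, respectively,

$$c_{ij}=\frac{f_i^2+f_j^2}{2f_if_j}\qquad\text{or}\qquad c_{ij}=\frac{\tau_if_i+\tau_jf_j}{\tau_jf_i+\tau_if_j}.$$

The last denominator is nonzero: otherwise the numerator would vanish too, giving $f_i=f_j=0$. So all $c_e$, $e\in\Gamma$, lie in $\mathbb Q(\tau,f)$. This is impossible because $\Gamma$ has more edges than vertices. $\square$

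**Lemma 8.** *The kernel of $H$ is spanned by the restrictions of $\tau$ to the components of $C$.*

**Proof.** Let $N=\ker H\subseteq\mathbb F^{V(C)}$ and $k=\dim N$. Let $m$ be the dimension of the span of the forms $Q_e|_N$. We first show that $m\le k$.

Scale $h$ so that one coordinate of $\sigma$ equals $1$. By (6), $\sigma$ lies in a linear space of dimension $|C|-r=n+1$ defined over $\mathbb K$. Thus $\mathbb K(\sigma)$ has transcendence degree at most $n$ over $\mathbb K$, whereas $\mathbb F$ has transcendence degree $n+|C|$. The $\mathbb F$-vector space $\mathcal D$ of derivations of $\mathbb F$ vanishing on $\mathbb K(\sigma)$ therefore has dimension at least $|C|$.

For $\partial\in\mathcal D$, define $\partial\theta_e=-\partial c_e/s_e$, so that $\partial s_e=c_e\,\partial\theta_e$. We have

$$f^\top Hf=\sum_{e=ij}\sigma_e\,\frac{2f_if_j-c_e(f_i^2+f_j^2)}{s_e}.$$

For $f\in N$, differentiating $Hf=0$ and multiplying by $f^\top$ gives

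$$0=f^\top(\partial H)f=\sum_e\frac{\sigma_e}{s_e^2}\,(\partial\theta_e)\,Q_e(f).$$

All $\sigma_e$ are nonzero. Hence the linear map $\partial\mapsto(\partial\theta_e)_e$ has image of dimension at most $|C|-m$.

If $\partial$ is in the kernel of this map, then $\partial H=0$, and so $H\,\partial\tau=0$. Such a derivation is determined by $\partial\tau\in N$, so the kernel has dimension at most $k$. We conclude that $|C|\le|C|-m+k$, that is, $m\le k$.

Now extend scalars to $\mathbb C$. By Lemma 7(ii), the forms $Q_e|_N$ have no nontrivial common zero. Fewer than $k$ homogeneous forms in $k$ variables always have one, so $m=k$.

Choose $k$ of the forms that give a basis of their span, and consider the corresponding equations $Q_e(f)=Q_e(\tau)$ on $N$. They have no solutions at infinity. By Bézout's theorem they have exactly $2^k$ solutions, counted with multiplicity.

Since $\tau\in N$, each solution satisfies $Q_e(f)=Q_e(\tau)$ for *all* $e\in C$. If $C$ has $\kappa$ components, Lemma 7(i) allows at most $2^\kappa$ solutions, and Lemma 7(iii) shows that each is simple. Thus $k\le\kappa$. The $\kappa$ restrictions of $\tau$ are independent elements of $N$, so they span it. $\square$

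## Appendix C. Identifiability of the Heights

We begin with a smooth version of the argument of Connelly (2005). We use the following form of Sard's theorem: a $C^\infty$ map sends the points where its rank is at most $k$ to a set of Hausdorff dimension at most $k$ (Federer, 1969, 3.4.3).

**Lemma 9.** *Let $F$ and $F'$ be smooth maps from manifolds to the same Euclidean space, both of rank at most $k\ge1$ everywhere. Suppose $F$ has rank $k$ almost everywhere. Then, for almost every $p$, every $q$ with $F'(q)=F(p)$ satisfies $\operatorname{im}DF'(q)=\operatorname{im}DF(p)$.*

**Proof.** The values of $F'$ at points of rank below $k$ form an $\mathcal H^k$-null set. For each of the two maps, the points of rank $k$ are covered by countably many open sets that are mapped submersively onto embedded $k$-manifolds.

Suppose two such manifolds $S,S'$ have different tangent spaces at a common point. Some local defining function of $S'$ then has nonzero differential on $S$, so near that point $S\cap S'$ lies in a hypersurface of $S$. All such points therefore form an $\mathcal H^k$-null set. Preimages of null sets under submersions are null. $\square$

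**Proof of Theorem 1(a).** There are finitely many circuits, so fix one, $C$, and restrict all maps to its edges. The map $a$ has rank $|C|-1$ almost everywhere. At a generic $p$, the image of its differential is $\omega^\perp$, where $\omega_{ij}=h_{ij}\tau_i\tau_j$. By (4) and Lemma 9, almost every $p$ is generic and satisfies

$$a^T(q)=a(p)\ \Longrightarrow\ \operatorname{im}Da^T(q)=\omega^\perp\qquad\text{for all }T\text{ and }q.\tag{7}$$

Suppose $C$ is short in such a $p$, and let $q=(z',t')$ be equivalent to $p$. Then $a^T(q)=a(p)$, where $T$ is the set of edges that are not short in $q$.

*Step 1: the squared heights differ by constants.* For every $T$ we have the identity

$$t_i\,\frac{\partial a^T_{ij}}{\partial t_i}=a^T_{ij}+\frac{t_i^2-t_j^2}{2}.$$

Multiply by $\omega_{ij}$ and sum over the neighbours $j$ of $i$ in $C$. By (7), the result is zero at both $p$ and $q$. Subtracting, and writing $w_i=t_i'^2-t_i^2$, gives $\sum_j\omega_{ij}(w_j-w_i)=0$. Equivalently,

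$$\sum_jh_{ij}\tau_j(w_j-w_i)=0.\tag{8}$$

Since $H\tau=0$, the left side is $(Hf)_i$ for the vector $f_i=\tau_iw_i$. By Lemma 8, $w$ equals a constant $\gamma_\Gamma$ on each component $\Gamma$.

*Step 2: the constants vanish.* Every $t_i'$ with $i\in V(C)$ is positive. Indeed, $t_i'=0$ would give $2a_{ij}=t_j'^2=t_j^2-t_i^2$ for a neighbour $j$. Then $t_i=t_jc_{ij}$, contrary to genericity.

The cosines of the truncated angles of $q$ are therefore

$$\Phi_{ij}(p,\gamma)=\frac{t_it_jc_{ij}+\gamma_\Gamma}{\sqrt{(t_i^2+\gamma_\Gamma)(t_j^2+\gamma_\Gamma)}},\qquad ij\in\Gamma.$$

Let $\Sigma\subseteq\mathbb R^C$ be the set of all vectors of truncated cosines arising from $\Theta$. It is covered by finitely many images of analytic maps of rank at most $r$. Hence it has Hausdorff dimension at most $r$.

Fix a nonempty set $\mathcal I$ of components. Let $\gamma_\Gamma$ be a nonzero variable for $\Gamma\in\mathcal I$, and zero otherwise. Differentiation gives

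$$-t_i't_j'\,D_z\Phi_{ij}=D_za_{ij},\qquad -t_i't_j'\,\frac{\partial\Phi_{ij}}{\partial t_i}=\frac{\gamma_\Gamma}{t_i'^2}\,\frac{\partial a_{ij}}{\partial t_i}.\tag{9}$$

At a generic $p$, the matrix $Da$ has rank $r+n$. Its $n$ height columns are thus independent modulo its base columns. For every admissible $\gamma$, (9) now gives

$$\operatorname{rank}D\Phi\ \ge\ r+\sum_{\Gamma\in\mathcal I}|V(\Gamma)|\ \ge\ r+|\mathcal I|+1.$$

On the open set where the rank is at least $r+|\mathcal I|+1$, that many coordinates of $\Phi$ locally form a submersion. There, $\Phi^{-1}(\Sigma)$ has Hausdorff codimension at least $|\mathcal I|+1$. Forgetting the $|\mathcal I|$ coordinates of $\gamma$ maps it to a null set of embeddings.

Discard these null sets for the finitely many choices of $\mathcal I$. For the remaining $p$, all $\gamma_\Gamma$ are zero, so $t'=t$ on $V(C)$. $\square$

**Proof of Theorem 1(b).** Let $C$ be a short circuit at $v$. The proof of (a) used only the edges of $C$, and it suffices to prove (3) with the norm restricted to them.

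If (3) fails for every $\Lambda$, there are $q_k$ and $b_k\to0$ such that $\Delta_k=\tilde d(q_k)-\tilde d(p)$ satisfies

$$\|\Delta_k+b_k\mathbf 1\|<|t_v(q_k)-t_v|/k.\tag{10}$$

In particular $\Delta_k\to0$. Pass to a subsequence along which $q_k\to q$ and the set $T$ of edges that are not short is constant. Then $a^T(q)=a(p)$, and $t_v(q)=t_v$ by (a).

By (7) and (4), $a^T$ has constant rank $r+n$ near $q$. It maps a neighbourhood of $q$ submersively onto a hypersurface with normal $\omega$ at $a(p)$. Its base columns have rank at most $r$, so $dt_v$ vanishes on the kernel of its differential. Thus $t_v$ is locally a smooth function of $a^T$, and $|t_v(q_k)-t_v|=O(\|\Delta_k\|)$.

Now (10) gives $\Delta_k\ne0$ and $\|\Delta_k+b_k\mathbf 1\|=o(\|\Delta_k\|)$. Along a subsequence, $\Delta_k/\|\Delta_k\|$ tends to a nonzero multiple of $\mathbf 1$. Tangency to the hypersurface gives $\sum_e\omega_e\tilde d_e(p)\Delta_{k,e}=o(\|\Delta_k\|)$. Therefore

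$$\sum_{e\in C}\omega_e\sqrt{2a_e}=0.\tag{11}$$

Put $u_e=e^{\mathrm i\theta_e}$. The field $\mathbb F(\mathrm i)$ is a rational function field over $\mathbb K(\mathrm i)$ in the variables $t_i$ and $u_e$, and

$$2a_{ij}=(t_i-t_ju_{ij})(t_iu_{ij}-t_j)/u_{ij}.$$

The irreducible factor $t_i-t_ju_{ij}$ occurs once in $a_{ij}$ and in no other $a_e$. So no nonempty product of distinct $2a_e$ is a square. By Kummer theory, their square roots are linearly independent over $\mathbb F(\mathrm i)$. This contradicts (11). $\square$

**Proof of Theorem 1(c).** Choose a generic $z$ with all $\theta_e<\pi/3$, so that all $c_e>1/2$. Choose $\ell\in(0,1/2)$, and put $t_j=\ell/c_{vj}\in(\ell,2\ell)$ at the neighbours of $v$. Choose $\epsilon\in(0,\ell)$ so that these heights lie in $(\ell-\epsilon,\ell+\epsilon)$, and place all other heights except $t_v$ in the same interval.

Let $p_\pm$ be the embeddings with $t_v=\ell\pm\epsilon$. The choices can be made so that Lemma 5(ii) applies at $p_+$, with $\nu=1/\ell$. Since

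$$2a_{vj}=(t_v-\ell)^2+t_j^2-\ell^2,$$

we have $a(p_+)=a(p_-)$. It remains to show that this ambiguity persists near $p_-$.

Let $A$ be the union of all circuits, so that $v\notin V(A)$. Let $B$ be a largest subset of $A$ containing no circuit, and put $B'=B\cup(E\setminus A)$. Then $B'$ contains no circuit, so $a_{B'}$ is a submersion at $p_+$. Circuits are dependent everywhere, so $a_A$ has constant rank $|B|$ near $p_+$. Hence $a_A$ is a function of $a_B$ on a small neighbourhood $\mathcal U$ of $p_+$.

For every $p$ close to $p_-$, there is $q\in\mathcal U$ with $a_{B'}(q)=a_{B'}(p)$. Let $p^\circ\in\mathcal U$ be obtained from $p$ by resetting the height of $v$ to $\ell+\epsilon$. Then $a_A(p^\circ)=a_A(p)$. In particular $a_B(q)=a_B(p^\circ)$, and therefore $a_A(q)=a_A(p^\circ)=a_A(p)$.

Thus $q$ is equivalent to $p$. Both are short, and $v$ has strictly the smallest height in $p$ and strictly the largest in $q$. $\square$

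**Remark 10 (hyperbolic cones).** Parts (a) and (c) also hold if the length of an edge is $\operatorname{arcosh}a^T_{ij}$, where now

$$a_{ij}=\cosh t_i\cosh t_j-c_{ij}\sinh t_i\sinh t_j.$$

Put $\tau_i=\coth t_i$. The gradient of $a_{ij}$ is $\sinh t_i\sinh t_j\,J_{ij}$, so Lemmas 4–9 apply unchanged, with $\omega_{ij}=h_{ij}/(\sinh t_i\sinh t_j)$. The remaining changes are as follows.

- In Step 1, the identity $\sinh t_i\,\partial_{t_i}a^T_{ij}=a^T_{ij}\cosh t_i-\cosh t_j$ gives (8) for $w_i=\cosh t_i'/\cosh t_i$. Thus $w=\gamma_\Gamma$ on each component.
- In Step 2, $t_i'=0$ would force $\partial_{t_i}a_{ij}=0$ at $p$, contrary to genericity. Formula (9) holds with row factor $\sinh t_i'\sinh t_j'$ and column factor $(\gamma_\Gamma^2-1)/\sinh^2t_i'$. The same count gives $\gamma_\Gamma=1$.
- In (c), take $\ell$ small and $\tau_j=c_{vj}\coth\ell$. Then $a_{vj}=\cosh t_j\cosh(t_v-\ell)/\cosh\ell$, which is symmetric about $t_v=\ell$.

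## Appendix D. Global Rigidity in the Cone

We use the following known facts about generic frameworks. A graph is *redundantly rigid* if it remains rigid after deletion of any edge.

1. Global rigidity in $\mathbb R^d$ holds either at all generic configurations or at none (Gortler, Healy and Thurston, 2010). Euclidean and hyperbolic spaces of equal dimension have the same generically globally rigid graphs (Gortler and Thurston, 2014).
2. A globally rigid graph in $\mathbb R^d$ with at least $d+2$ vertices is $(d+1)$-connected and redundantly rigid (Hendrickson, 1992). The converse holds for $d=2$ (Jackson and Jordán, 2005).
3. Rigidity in $\mathbb R^{d+1}$ implies global rigidity in $\mathbb R^d$ (Jordán, 2017).
4. With probability tending to one, the random graph process becomes globally rigid in $\mathbb R^d$ when its minimum degree reaches $d+1$ (Lew et al., 2023).

**Proof of Theorem 2.** (a) If all vertices are anchored, Theorem 1(a) determines all heights. Formula (1) then determines the base lengths of all short edges, and global rigidity in $\mathbb R^d$ determines the base up to isometry. Conversely, anchoring is necessary by Theorem 1(c). Global rigidity in $\mathbb R^d$ is necessary by Fact 1, since the base can be replaced while the heights are kept.

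For the next two parts, let $\tilde r(A)$ be the generic rank of the rows $(J_e)_{e\in A}$. A vector annihilated by the rows of a circuit has zero height coordinates on that circuit. Consequently,

$$\tilde r(A)=r(A)+n\quad\text{if every vertex lies on a circuit contained in }A.\tag{12}$$

(b) By matroid union, the condition on spanning subgraphs says that $\tilde r(E-e)=3n-3$ for every $e$.

Suppose $G$ is globally rigid in the cone. It contains a circuit, so $n\ge4$. By (a) and Fact 2, it is 3-connected and $r(E-e)=2n-3$ for all $e$. If $e$ lies in a circuit, then $\tilde r(E-e)=\tilde r(E)=3n-3$ by (12). Otherwise (12) applies directly to $E-e$ and gives the same value.

Conversely, $3n-3$ is the largest possible value of $\tilde r$. The condition therefore implies that every edge lies in a circuit, and that $r(E-e)=2n-3$ for all $e$. Fact 2 and (a) finish the proof.

(c) Put $N=(d+1)n-\binom{d+1}2$. By Facts 1–3, $G$ is redundantly rigid in $\mathbb R^{d+1}$ and globally rigid in $\mathbb R^d$. If all vertices are anchored, then $|E|>\tilde r(E)=N$ by (12).

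For the converse, we first show that a circuit $C$ has at least $d+2$ independent stresses in $\mathbb R^{d+1}$. Let $k=|V(C)|$. At a generic configuration $z$ in $\mathbb R^d$, its stresses form a space of dimension $k+1$. In particular $k\ge d+2$.

Add a generic last coordinate $y$. A stress $\psi$ survives if $\sum_j\psi_{ij}(y_i-y_j)=0$ for every $i$. The vector of these $k$ sums is orthogonal to $\mathbf 1$ and to the $d$ coordinate vectors of $z$. So there are at most $k-d-1$ independent conditions, and at least $d+2$ dimensions survive.

Now suppose $|E|>N$, and let $e\in E$. Choose a spanning subgraph of $G-e$ that is minimally rigid in $\mathbb R^{d+1}$. It has $N-(d+1)$ edges. Add $d+1$ further edges of $G-e$ to obtain a set $B$. Its stress space in $\mathbb R^{d+1}$ has dimension $d+1$, so $B$ contains no circuit. But $B+e$ has $N+1$ edges and satisfies (2). Hence $e$ lies in a circuit. Every vertex is therefore anchored, and (a) applies.

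(d) When the minimum degree reaches $d+2$, the graph has order $n\log n$ edges with probability tending to one. Facts 1 and 4 and part (c) give global rigidity in the cone.

Suppose a vertex had degree $1\le k\le d+1$ in a circuit. Deleting it removes $k$ edges, lowers $r$ by at least $\min(k,d)$, and lowers the number of vertices by at least one. Inequality (2) would persist, contrary to minimality. So vertices of degree at most $d+1$ are never anchored. $\square$

## Appendix E. Recovery from One Graph

**Proof of Theorem 3.** Put $\varepsilon_n^2=\log(n\rho)/(n\rho)$. Implied constants depend only on $Z,Z_0$ and $\beta$. We write *w.h.p.* for "with probability tending to one".

*Step 1: distances are recovered up to a constant.* Condition on $x$. Let $Y$ be the adjacency matrix, $k_i$ the degree of $i$, and $d_{ij}=\tilde d(x_i,x_j)$. All distances are at most $2\beta$, so $P_{ij}\asymp\rho$. Also $P_{ij}\le1/2$.

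For $y\in X_0^n$, put $g_{ij}=d_{ij}-\tilde d(y_i,y_j)$. Define $b_i\in[-2\beta,2\beta]$ by

$$\sum_{j\ne i}P_{ij}\xi_{ij}=0,\qquad\text{where }\ \bar g_{ij}=g_{ij}-b_i,\quad \xi_{ij}=e^{\bar g_{ij}}-1.$$

Let $\Delta(y)=\sum_{i\ne j}\bar g_{ij}^2$. These quantities do not depend on $Y$.

With $S_i=\sum_j(1-Y_{ij})e^{-d_{ij}}$, substitution in $L$ gives

$$L(y)-L(x)=\sum_{i\ne j}Y_{ij}\bar g_{ij}-\sum_ik_i\log(1+\zeta_i),\qquad \zeta_i=\frac1{S_i}\sum_j(1-Y_{ij})e^{-d_{ij}}\xi_{ij}.$$

Because $(1-P_{ij})e^{-d_{ij}}=P_{ij}/\rho$, the definition of $b_i$ yields

$$S_i\zeta_i=\xi_{ii}-\sum_{j\ne i}(Y_{ij}-P_{ij})e^{-d_{ij}}\xi_{ij}.$$

The number $1+\zeta_i$ is an average of the $e^{\bar g_{ij}}$, so it is at least $e^{-4\beta}$. Thus $|\log(1+\zeta_i)|=O(|\zeta_i|)$. W.h.p. all degrees are at most $2n/3$, and then $k_i/S_i=O(1)$. Moreover, for a constant $c_0>0$,

$$\sum_{i\ne j}P_{ij}\bar g_{ij}=-\sum_{i\ne j}P_{ij}\big(e^{\bar g_{ij}}-1-\bar g_{ij}\big)\le-c_0\rho\,\Delta(y).$$

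Writing a sum of absolute values as a maximum over signs, we obtain

$$L(y)-L(x)\le-c_0\rho\,\Delta(y)+\max_{\chi\in\{\pm1\}^n}U(y,\chi)+O(n),$$

where, for a constant $c_1$,

$$U(y,\chi)=\sum_{i\ne j}(Y_{ij}-P_{ij})\big(\bar g_{ij}+c_1\chi_ie^{-d_{ij}}\xi_{ij}\big).$$

The coefficients in $U$ are bounded and are $O(|\bar g_{ij}|)$. Grouping the terms $ij$ and $ji$ and using independence gives $\log\mathbb Ee^{\lambda U}=O(\lambda^2\rho\Delta(y))$ for $0<\lambda\le1$. For a sufficiently small constant $\lambda$, Markov's inequality then gives

$$\Pr\big(U(y,\chi)\ge\tfrac12c_0\rho\,\Delta(y)+u\big)\le e^{-\lambda u}.$$

Take a net $\mathcal N$ of $X_0$ with mesh $1/(n\rho)$ and $O((n\rho)^{d+1})$ points. A union bound over $\mathcal N^n$ and the signs shows that, w.h.p.,

$$L(y)-L(x)\le-\tfrac12c_0\rho\,\Delta(y)+O(n\log(n\rho))\qquad\text{for all }y\in\mathcal N^n.\tag{13}$$

From now on, let $y$ be a maximizer of $L$ rounded to the net. W.h.p. $\sum_ik_i\le2\rho n^2$, so rounding changes $L$ by at most $8n$. It changes each height by $O(1/(n\rho))$, so it suffices to prove the theorem for $y$. Inequality (13) gives $\Delta(y)=O(n^2\varepsilon_n^2)$.

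Let $b$ be the mean of the $b_i$. Since $\bar g_{ij}-\bar g_{ji}=b_j-b_i$, we have $2n\sum_i(b_i-b)^2\le4\Delta(y)$. Hence

$$\sum_{i\ne j}(g_{ij}-b)^2\le6\Delta(y)=O(n^2\varepsilon_n^2).\tag{14}$$

*Step 2: the constant tends to zero.* Given $\epsilon>0$, partition $X_0$ into $N$ cells of diameter at most $\epsilon$. By the Cauchy–Schwarz inequality, at least $n^2/N^2-n$ ordered pairs $i\ne j$ have $x_i,x_j$ in a common cell and $y_i,y_j$ in a common cell. For these pairs, $|g_{ij}|\le\epsilon$. Thus (14) gives $|b|\le\epsilon+O(N\varepsilon_n)$. So $b\to0$, uniformly over the maximizers.

*Step 3: distances control heights.* Put $m=2d+4$. Since $\binom m2>(d+1)m$, the graph $K_m$ contains a circuit. By symmetry, all its vertices are anchored.

Call $p\in X_0^m$ *$\Lambda$-good* if (3) holds at its first vertex for all $q\in X_0^m$ and all offsets of size at most $1/\Lambda$. These sets are closed and increase with $\Lambda$. By Theorem 1(b), their union contains $\mu^m$-almost every short tuple.

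For $\mu$-almost every first point, $m-1$ independent further points complete it to a short tuple with positive probability. We can therefore choose $\Lambda$ and $\alpha>0$ so that

$$X_1=\big\{x_1:\ \Pr\big((x_1,\dots,x_m)\text{ is $\Lambda$-good}\mid x_1\big)\ge2\alpha\big\}$$

has measure greater than $1-\eta/2$.

Let $I=\{i:x_i\in X_1\}$. W.h.p. $|I|\ge(1-\eta)n$. Apply the inequality of Hoeffding (1963) for bounded U-statistics, conditionally on $x_i$, and take a union bound over $i$. W.h.p., for every $i\in I$, at least a fraction $\alpha$ of the $m$-tuples of distinct indices starting with $i$ are $\Lambda$-good.

By Step 2, $|b|\le1/\Lambda$ for large $n$. Apply (3) to each good tuple, taking for $q$ the corresponding points of $y$. Squaring and averaging over all tuples gives

$$\frac\alpha n\sum_{i\in I}\big(t_i(y)-t_i\big)^2\le\Lambda^2\binom m2\frac1{n(n-1)}\sum_{i\ne j}(g_{ij}-b)^2.$$

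The theorem follows from (14). $\square$
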